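\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\wh}{\widehat{\w}}
\newcommand{\wb}{\overline{\w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Ft}{\widetilde{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Complexity of Non-Convex Partial AUC Maximization}
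\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many model evaluations are needed to find a nearly $\epsilon$-stationary point of the exact surrogate of partial AUC (pAUC) when the score function is smooth and non-convex. Suppose the objective keeps a fraction $\alpha$ of the $n_+$ positive examples and a fraction $\beta$ of the $n_-$ negative examples. We give a mini-batch method that uses $O(\epsilon^{-2})$ iterations and at most $O((1/\alpha+1/\beta)\epsilon^{-4})$ evaluations, however large the data set is. For two-way pAUC this improves the $O(n_+\epsilon^{-6})$ bound of Zhu et al.\ (2022) and the later $\widetilde O(n_+\epsilon^{-5})$ bound for a smoothed objective. A single-loop method attains the same rate up to a squared logarithm, with two gradient evaluations per step. We also prove a lower bound for all randomized algorithms. For $\alpha,\beta\le 1/2$ and small $\epsilon$, it matches our upper bound in every parameter up to a universal constant. The bounds also match for one-way pAUC when $\beta\le1/2$ and $n_+\le n_-$.
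\end{abstract}

\section{Introduction}
Partial AUC measures a classifier on one part of the ROC curve. One-way pAUC (OPAUC) compares all positive examples with the highest-scored fraction $\beta$ of the negative examples. Two-way pAUC (TPAUC) also restricts the positive examples to their lowest-scored fraction $\alpha$. Whether an example is selected depends on its rank in the whole data set, so an ordinary mini-batch gradient is biased.

Zhu et al.~\cite{zhu} handled this by writing the selection as a distributionally robust optimization (DRO) problem and introducing one threshold variable for each positive example. For the exact objectives they proved bounds of order $\epsilon^{-4}$ for OPAUC (their Theorem~3) and $n_+\epsilon^{-6}$ for TPAUC (their Theorem~6). These bounds, and their successors in Table~\ref{tab}, concern a \emph{lifted} objective, which is a function of both the model and the thresholds. Three questions remain. Is TPAUC harder than OPAUC? Can one certify stationarity of the pAUC objective itself at a cost independent of $n_\pm$? And since each score is smooth, can variance reduction improve $\epsilon^{-4}$ to $\epsilon^{-3}$, as it does for averages?

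We answer all three. Let the scores be $G$-Lipschitz and $L$-smooth, let $\Delta$ bound the initial gap, and put
\begin{equation}\label{eq:Q}
Q_+=\frac{L\Delta}{\epsilon^2}\min\Big\{n_+,\frac{G^2}{\alpha\epsilon^2}\Big\},\qquad
Q_-=\frac{L\Delta}{\epsilon^2}\min\Big\{n_-,\frac{G^2}{\beta\epsilon^2}\Big\}.
\end{equation}
A \emph{query} returns the score of one example and its gradient. Our contributions are as follows.
\begin{itemize}
\item A mini-batch prox-linear method finds a nearly $\epsilon$-stationary point of the exact OPAUC or TPAUC objective with $O(Q_++Q_-)$ queries, made in $O(L\Delta/\epsilon^2)$ parallel rounds (Theorem~\ref{thm:pl}). It uses no threshold variables and no smoothing.
\item A single-loop method needs only $O(L\Delta G^2/\epsilon^4)$ gradient evaluations, independently of $\alpha,\beta,n_+,n_-$. It evaluates $\widetilde O(1/\alpha+1/\beta)$ scores per step in expectation (Theorem~\ref{thm:sgd}).
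\item For small $\epsilon$, every randomized algorithm needs $\Omega(Q_-)$ queries if $\beta\le1/2$, and $\Omega(Q_+)$ queries if $\alpha\le1/2$ (Theorem~\ref{thm:lb}). So the first method is optimal, and variance reduction cannot help in the worst case.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Query complexity for fixed $G,L,\Delta$. The first three rows use constant batch sizes and omit the dependence on $\alpha,\beta$. The last row is for large $n_\pm$, with $\beta\le 1/2$ and either $\alpha\le1/2$ or $\alpha=1$.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Method & Problem & Queries & Stationarity of\\
\midrule
SOPA \cite{zhu} & OPAUC & $O(\epsilon^{-4})$ & lifted objective\\
SOTA \cite{zhu}, SONX \cite{sonx}, STACO2 \cite{staco} & TPAUC & $O(n_+\epsilon^{-6})$ & lifted objective\\
ALEXR2 \cite{alexr2} & compositional & $\widetilde O(n_+\epsilon^{-5})$ & smoothed objective\\
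Full-batch prox-linear \cite{dp} & both & $O((n_++n_-)\epsilon^{-2})$ & exact objective\\
Theorems~\ref{thm:pl} and~\ref{thm:lb} & both & $\Theta((1/\alpha+1/\beta)\epsilon^{-4})$ & exact objective\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
Narasimhan and Agarwal~\cite{na} optimized pAUC for linear models, and Kar et al.~\cite{kar} proposed ranking within a mini-batch. For non-convex models, the TPAUC bound of~\cite{zhu} was improved in its dependence on the batch sizes by Hu et al.~\cite{sonx} and Zhou et al.~\cite{staco}. Chen et al.~\cite{alexr2} reached $\widetilde O(n_+\epsilon^{-5})$ for general non-smooth coupled compositional problems with $n_+$ blocks. When the inner functions are non-smooth, as they are for TPAUC, their guarantee is for a smoothed objective. Rates of order $\epsilon^{-3}$ are known for smooth compositional objectives such as the KL relaxation of OPAUC~\cite{msvr}. They are also reported for min-max reformulations of square-loss pAUC~\cite{jiang}. These rates measure stationarity of the relaxed or reformulated problem. We study only the exact objective.

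Our algorithms are built from known tools. The prox-linear method and its analysis through the Moreau envelope are taken from~\cite{dp,dd}, and the full-batch case of Theorem~\ref{thm:pl} is essentially in~\cite{dp}. Deng and Gao~\cite{dg} proved a linear mini-batch speed-up for model-based methods on objectives that are expectations. Our mini-batch objective is biased and couples its examples, so we use a different argument. The sampler behind Theorem~\ref{thm:sgd} adapts the multilevel Monte Carlo estimator that Levy et al.~\cite{levy}, following~\cite{bg}, developed for convex conditional-value-at-risk (CVaR) minimization.

Our lower bound uses the chain, random rotation and soft projection of Carmon et al.~\cite{cdhs}. Carmon et al.~\cite{ball} hid each link of a chain in one member of a maximum of convex functions, and Peng et al.~\cite{peng} spread the hidden information over the members of a smooth average. For stochastic problems with smooth samples, variance reduction gives the exponent $\epsilon^{-3}$~\cite{spider,arj}. Li and Pan~\cite{lipan} proved an $\Omega(\epsilon^{-4})$ bound for general weakly convex functions, with an oracle that returns the subdifferential of the objective. That result does not settle our problem. Our oracle exposes each smooth score separately, which allows $O(\epsilon^{-2})$ queries on any fixed data set. For general stochastic non-convex--concave problems there is an $\Omega(\epsilon^{-6})$ bound for zero-respecting methods~\cite{song}, which the structure of pAUC lets us avoid. To our knowledge, Theorem~\ref{thm:lb} is new even for minimizing the CVaR of smooth losses.

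\section{Preliminaries}
Let $\cS_+$ and $\cS_-$ index the positive and negative examples, and let $h_i(\w)$ be the score of example $i$ under the model $\w\in\R^d$. Fix $\alpha,\beta\in(0,1]$ such that $K_+=\alpha n_+$ and $K_-=\beta n_-$ are integers. A \emph{ranking at $\w$} consists of a total order of $\cS_+$ by non-decreasing score and a total order of $\cS_-$ by non-increasing score. Its \emph{tails} $I_+$ and $I_-$ are the first $K_+$ and $K_-$ elements of these orders. With $\ell_{ij}(\w)=\ell(h_i(\w)-h_j(\w))$, the exact pAUC objective is
\begin{equation}\label{eq:F}
F(\w)=\frac1{K_+K_-}\sum_{i\in I_+}\sum_{j\in I_-}\ell_{ij}(\w).
\end{equation}
Its value does not depend on how ties are broken. This is the TPAUC objective of~\cite{zhu}, and $\alpha=1$ gives their OPAUC objective.

\begin{ass}\label{ass}
The loss $\ell$ is convex, non-increasing and $1$-Lipschitz. Each $h_i$ is $G$-Lipschitz and has an $L$-Lipschitz gradient. Moreover, $F(0)-\inf F\le\Delta$.
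\end{ass}
The setting of~\cite{zhu} is covered after rescaling $\ell$. Scores are bounded there, so $\ell$ can be continued linearly to the left of a bounded interval without changing $F$. We do not require bounded scores or a differentiable loss.

{\bf Oracle.} A query $(i,\w)$ returns $h_i(\w)$ and $\nabla h_i(\w)$. An algorithm knows $\ell$ and all numerical parameters. It chooses each query, and its output, as a measurable function of a random seed and the earlier answers.

{\bf Stationarity.} Put $\rho=2L$. By Lemma~\ref{lem:rank} below, $F$ is $\rho$-weakly convex, meaning that $F+\frac\rho2\|\cdot\|^2$ is convex. Its Moreau envelope is
\[
\Ft(\w)=\min_{\bu}\ F(\bu)+\rho\|\bu-\w\|^2,
\]
and we denote the minimizer by $\wh$. We use the standard facts~\cite{dd}
\begin{equation}\label{eq:moreau}
\inf F\le \Ft\le F,\qquad \nabla\Ft(\w)=2\rho(\w-\wh)\in\partial F(\wh).
\end{equation}
A random point $\w$ is \emph{nearly $\epsilon$-stationary} if $\E\|\nabla\Ft(\w)\|^2\le\epsilon^2$.

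\section{Rank Weights for OPAUC and TPAUC Maximization}
\subsection{Rank Weights}
For $\gamma\in(0,1]$, let $\cP_\gamma$ be the set of probability vectors in $\R^N$ with entries at most $1/(\gamma N)$. The length $N$ will be clear from the context. For lists $\cB_+=(i_1,\dots,i_{N_+})$ and $\cB_-=(j_1,\dots,j_{N_-})$ of positive and negative examples, define
\begin{equation}\label{eq:FB}
F_\cB(\w)=\max_{\p\in\cP_\alpha,\ \q\in\cP_\beta}\ \sum_{r,s}p_rq_s\,\ell_{i_rj_s}(\w).
\end{equation}
Given a total order on the examples, the \emph{rank weights} of a list at level $\gamma$ are obtained as follows. Visit the entries in that order, taking repeated examples by position. Give each entry the weight $1/(\gamma N)$, or whatever remains of a total mass of one.

Let $\ell^\w_{ij}$, $F^\w$ and $F^\w_\cB$ be the functions obtained by replacing every score with its linearization $\bu\mapsto h_i(\w)+\ip{\nabla h_i(\w)}{\bu-\w}$.

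\begin{lemma}\label{lem:rank}
Under Assumption~\ref{ass} the following hold. Parts (a) and (c) also hold for linearized scores.
\begin{itemize}
\item[(a)] The rank weights of any ranking at $\w$ attain the maximum in~\eqref{eq:FB}. In particular, $F_\cB=F$ when $\cB_\pm=\cS_\pm$.
\item[(b)] $F^\w_\cB$ is convex, $F$ is $\rho$-weakly convex, and $|F(\bu)-F^\w(\bu)|\le\frac\rho2\|\bu-\w\|^2$.
\item[(c)] $\partial F(\bu)$ is the convex hull of the vectors $\frac1{K_+K_-}\sum_{i\in I_+,j\in I_-}\bd_{ij}$, where $I_\pm$ are the tails of a ranking at $\bu$ and $\bd_{ij}\in\partial\ell_{ij}(\bu)$. Also, $\|\bd_{ij}\|\le2G$.
\end{itemize}
\end{lemma}
Part (a) expresses the known fact~\cite{na,zhu} that the same negative examples are hardest for every positive example. We use it to sample the two tails independently. The next lemma bounds the sampling error of the weights themselves. It therefore needs no assumption on ties or on the distribution of the scores.

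\begin{lemma}\label{lem:samp}
Let $I$ be the first $\gamma n$ elements of a totally ordered set of size $n$. Draw $i_1,\dots,i_N$ independently and uniformly from the set. Let $\p$ be their rank weights at level $\gamma$, and let $p^\circ_r=\mathbb I(i_r\in I)/(\gamma N)$. Then, for any fixed vectors with $\|\bd_i\|\le M$,
\[
\E\|\p-\p^\circ\|_1^2\le\frac1{\gamma N},\qquad
\E\Big\|\sum_rp_r\bd_{i_r}-\frac1{|I|}\sum_{i\in I}\bd_i\Big\|^2\le\frac{4M^2}{\gamma N}.
\]
\end{lemma}

\subsection{Optimization Algorithms}
{\bf A mini-batch prox-linear method.} Algorithm~\ref{alg:pl} linearizes the scores of a mini-batch but keeps the ranking inside the subproblem. The selected examples can therefore change along the step.

\begin{algorithm}[h]
\caption{Ranked prox-linear method}\label{alg:pl}
\begin{algorithmic}[1]
\STATE Set $\w_1=0$
\FOR{$t=1,\dots,T$}
\STATE For each sign, let $\cB_\pm=\cS_\pm$ if $N_\pm=n_\pm$. Otherwise draw $N_\pm$ independent uniform examples from $\cS_\pm$
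\STATE Query every example of $\cB_+$ and $\cB_-$ at $\w_t$
\STATE Compute $\w_{t+1}$ within distance $\frac{\epsilon}{24\rho}$ of $\arg\min_\bu F^{\w_t}_\cB(\bu)+\frac{3\rho}2\|\bu-\w_t\|^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Step 5 makes no queries. It is a strongly convex problem whose subgradients are found by sorting, and the subgradient method solves it in $O(G^2/\epsilon^2)$ steps on the stored data.

{\bf A single-loop method.} To avoid subproblems, we use Algorithm~\ref{alg:samp}. It returns one example with a signed weight, and in expectation it behaves almost like a uniform draw from the tail.

\begin{algorithm}[h]
\caption{Tail sampler for a class $\cS$ at level $\gamma$, with depth $J$}\label{alg:samp}
\begin{algorithmic}[1]
\STATE Draw $l\in\{0,\dots,J\}$ with probabilities $\pi_l=2^{-l-1}$ for $l<J$ and $\pi_J=2^{-J}$
\STATE Draw $N=2^l\lceil J/\gamma\rceil$ independent uniform examples $i_1,\dots,i_N$ from $\cS$
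\STATE Evaluate their scores and compute their rank weights $\p$, breaking ties by example index
\STATE If $l=0$, set $\mathbf D=\p$. Otherwise set $\mathbf D=\p-\frac12(\p',\p'')$, where $\p'$ and $\p''$ are the rank weights of the first and second halves of the list
\STATE Draw $r$ with probability $|D_r|/\|\mathbf D\|_1$. Return $i_r$ and $W=\mathrm{sign}(D_r)\|\mathbf D\|_1/\pi_l$ (return $i_1$ and $W=0$ if $\mathbf D=0$)
\end{algorithmic}
\end{algorithm}

Starting from $\w_1=0$, we run the sampler at $\w_t$ independently on $(\cS_+,\alpha)$ and $(\cS_-,\beta)$. With the outputs $(i,W_+)$ and $(j,W_-)$, and a fixed selection $\ell'\in\partial\ell$, we update
\begin{equation}\label{eq:sgd}
\w_{t+1}=\w_t-\eta\,W_+W_-\,\ell'\big(h_i(\w_t)-h_j(\w_t)\big)\big(\nabla h_i(\w_t)-\nabla h_j(\w_t)\big).
\end{equation}

\subsection{Convergence Analysis}
In both theorems, Assumption~\ref{ass} holds, $\epsilon^2\le\min\{G^2,L\Delta\}$, and $\tau$ is uniform on $\{1,\dots,T\}$.

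\begin{thm}\label{thm:pl}
Run Algorithm~\ref{alg:pl} with
\[
T=\Big\lceil\frac{48L\Delta}{\epsilon^2}\Big\rceil,\qquad
N_+=\min\Big\{n_+,\Big\lceil\frac{2^{12}G^2}{\alpha\epsilon^2}\Big\rceil\Big\},\qquad
N_-=\min\Big\{n_-,\Big\lceil\frac{2^{12}G^2}{\beta\epsilon^2}\Big\rceil\Big\}.
\]
Then $\E\|\nabla\Ft(\w_\tau)\|^2\le\epsilon^2$, and the number of queries is $O(Q_++Q_-)$.
\end{thm}

\begin{thm}\label{thm:sgd}
Run~\eqref{eq:sgd} with $J=\lceil\log_2(256G^2/\epsilon^2)\rceil$, $\eta=\epsilon^2/(6400\rho G^2)$ and $T=\lceil16\Delta/(\eta\epsilon^2)\rceil=O(L\Delta G^2/\epsilon^4)$. Then $\E\|\nabla\Ft(\w_\tau)\|^2\le\epsilon^2$. Each iteration evaluates two gradients and, in expectation, $O((1/\alpha+1/\beta)J^2)$ scores.
\end{thm}

{\bf Remark:} For TPAUC, these theorems replace $n_+\epsilon^{-6}$ by $\epsilon^{-4}$. For OPAUC, they strengthen Theorem~3 of~\cite{zhu} in three ways.

(i) They certify $F$ itself. The lifted objective of~\cite{zhu} is $\frac1{n_+}\sum_i\big(s_i+\frac1{\beta n_-}\sum_j[\ell_{ij}(\w)-s_i]_+\big)$. When all $s_i$ are large, its envelope has gradient norm $n_+^{-1/2}$ at every $\w$. So for $n_+\ge\epsilon^{-2}$, the lifted criterion alone places no restriction on the model.

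(ii) Theorem~\ref{thm:pl} takes $O(\epsilon^{-2})$ sequential rounds of queries instead of $O(\epsilon^{-4})$.

(iii) The number of gradients in Theorem~\ref{thm:sgd} does not depend on $\beta$. The bound in~\cite{zhu} is stated as $O(\beta^{-1}\epsilon^{-4})$. Their weak convexity constant is of order $1/\beta$, and inserting it in the last display of their proof gives $O(\beta^{-3}\epsilon^{-4})$.

\section{A Lower Bound for OPAUC and TPAUC Maximization}
We now show that Theorem~\ref{thm:pl} cannot be improved.

\begin{thm}\label{thm:lb}
There is a universal constant $c>0$ with the following property. Let $\ell$ be any convex non-increasing loss whose Lipschitz constant equals $1$, such as the hinge or logistic loss. Let $\beta\le1/2$ and
\[
\epsilon^2\le c\,\min\{L\Delta,\ G^4/(L\Delta)\}.
\]
For every randomized algorithm that makes at most $c\,Q_-$ queries, there are scores satisfying Assumption~\ref{ass} for which its output has $\|\nabla\Ft(\w)\|>2\epsilon$ with probability at least $3/4$. The dimension is polynomial in $Q_-$. The same holds with $(\alpha,Q_+)$ in place of $(\beta,Q_-)$.
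\end{thm}

\begin{cor}
For $\ell$ and $\epsilon$ as in Theorem~\ref{thm:lb}, the dimension-free query complexity of finding a nearly $\epsilon$-stationary point under Assumption~\ref{ass} is
\begin{itemize}
\item $\Theta(Q_++Q_-)$ for TPAUC with $\alpha,\beta\le1/2$;
\item $\Theta(Q_-)$ for OPAUC with $\beta\le1/2$ and $n_-\ge\min\{n_+,G^2/\epsilon^2\}$.
\end{itemize}
\end{cor}
The corollary follows from Theorems~\ref{thm:pl} and~\ref{thm:lb}, because $Q_+\le Q_-$ in the second case.

The hard instance is a chain of about $L\Delta/\epsilon^2$ links. A link opens only when an auxiliary vector $\y$ is close to a secret key. The key has $k\approx\min\{K_-,G^2/\epsilon^2\}$ entries, each with about $1/\beta$ possible values, and one query tests one value of one entry. Finding the key therefore takes about $k/\beta$ queries. The top-$K_-$ average acts as an exact penalty that pulls $\y$ toward the key with constant force. Hence no point is nearly stationary while a link is closed.

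{\bf Remark:} The positive scores are constant in this instance, so the bound also applies to minimizing the CVaR of smooth losses. As in~\cite{cdhs,lipan}, the hard functions are unbounded at infinity. The theorem concerns the class of Assumption~\ref{ass}, and we do not claim it for scores confined to a prescribed interval on all of $\R^d$.

\section{Conclusions}
Exact two-way pAUC can be optimized at the same $\epsilon^{-4}$ rate as one-way pAUC, with no dependence on the size of the data set. The two selections cost $1/\alpha+1/\beta$, and both this factor and the exponent are necessary. Our results are theoretical, and we have not evaluated the methods experimentally. We leave open the sharp complexity as $\alpha$ and $\beta$ both approach one, and whether a single-loop method can avoid the logarithms in Theorem~\ref{thm:sgd}.

\appendix
\section{Proofs of the Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:rank}}
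(a) For any $\q\ge0$, the sum $\sum_sq_s\ell(h_i-h_{j_s})$ is non-increasing in $h_i$. So the rank weights $\p$ are optimal simultaneously for all $\q$. For this $\p$, the sum $\sum_rp_r\ell(h_{i_r}-h_j)$ is non-decreasing in $h_j$, so the rank weights $\q$ are optimal.

(b) Each $\ell^\w_{ij}$ is convex. Since $h_i-h_j$ is $\rho$-smooth and $\ell$ is convex and $1$-Lipschitz, $\ell_{ij}$ is $\rho$-weakly convex and $|\ell_{ij}(\bu)-\ell^\w_{ij}(\bu)|\le\frac\rho2\|\bu-\w\|^2$. Convex combinations and maxima preserve these properties.

(c) The chain rule gives $\partial\ell_{ij}=\partial\ell(h_i-h_j)(\nabla h_i-\nabla h_j)$, so $\|\bd_{ij}\|\le2G$. By (a), $F$ dominates the average of $\ell_{ij}$ over the fixed set $I_+\times I_-$, with equality at $\bu$. Hence every listed vector lies in $\partial F(\bu)$.

Conversely, the subdifferential of a finite convex function is the convex hull of the limits of its gradients at nearby points of differentiability~\cite[Theorem~25.6]{rock}. The same holds for $F$, after adding and subtracting a quadratic. Let $\bu_\nu\to\bu$ be points of differentiability. By the first inclusion, $\nabla F(\bu_\nu)$ has the listed form at $\bu_\nu$. Along a subsequence, the ranking is constant and all $\bd_{ij}$ converge. By continuity this ranking is a ranking at $\bu$, and the limits lie in $\partial\ell_{ij}(\bu)$ because the subdifferential has a closed graph. \qed

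\subsection{Proof of Lemma~\ref{lem:samp}}
The sum $Z=\sum_rp^\circ_r$ has mean $1$ and variance $(1-\gamma)/(\gamma N)$. Entries from $I$ are visited first. Hence $\p\le\p^\circ$ coordinatewise if $Z\ge1$, and $\p\ge\p^\circ$ if $Z<1$. In both cases $\|\p-\p^\circ\|_1=|Z-1|$, which proves the first bound.

The vector $\sum_rp^\circ_r\bd_{i_r}$ is an average of $N$ independent vectors with mean $|I|^{-1}\sum_{i\in I}\bd_i$ and second moment at most $M^2/\gamma$. It differs from $\sum_rp_r\bd_{i_r}$ by at most $M\|\p-\p^\circ\|_1$. Minkowski's inequality gives the second bound. \qed

\subsection{Proof of Theorem~\ref{thm:pl}}
Condition on $\w=\w_t$, and write $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. Let $\wb$ minimize $F^\w+\frac{3\rho}2\|\cdot-\w\|^2$, and let $\w^+$ be the exact minimizer in Step 5. The point $\wb$ does not depend on the mini-batch.

\emph{The full-batch step contracts toward $\wh$.} The problems defining $\wh$ and $\wb$ are $\rho$- and $3\rho$-strongly convex. With Lemma~\ref{lem:rank}(b), this gives
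\begin{align*}
F(\wh)+\rho\|\wh-\w\|^2+\tfrac\rho2\|\wb-\wh\|^2
&\le F(\wb)+\rho\|\wb-\w\|^2\le F^\w(\wb)+\tfrac{3\rho}2\|\wb-\w\|^2\\
&\le F^\w(\wh)+\tfrac{3\rho}2\|\wh-\w\|^2-\tfrac{3\rho}2\|\wb-\wh\|^2\\
&\le F(\wh)+2\rho\|\wh-\w\|^2-\tfrac{3\rho}2\|\wb-\wh\|^2.
\end{align*}
Hence $\|\wb-\wh\|^2\le\frac12\|\w-\wh\|^2$.

\emph{The mini-batch step is close to the full-batch step.} We have $\g:=3\rho(\w-\wb)\in\partial F^\w(\wb)$. By Lemma~\ref{lem:rank}(c), $\g$ is a finite convex combination $\sum_a\mu_a\g^a$. Each $\g^a$ comes from a ranking of the linearized scores at $\wb$ and from vectors $\bd_{ij}\in\partial\ell^\w_{ij}(\wb)$. We fix these for all pairs $(i,j)$ before the mini-batch is drawn.

Let $\p,\q$ be the rank weights of the mini-batch under the ranking of $\g^a$. By Lemma~\ref{lem:rank}(a),
\[
\g^a_\cB:=\sum_{r,s}p_rq_s\bd_{i_rj_s}\in\partial F^\w_\cB(\wb).
\]
Apply Lemma~\ref{lem:samp} to $\cB_+$, conditionally on $\cB_-$, with the vectors $\sum_sq_s\bd_{ij_s}$. Then apply it to $\cB_-$ with the vectors $K_+^{-1}\sum_{i\in I_+}\bd_{ij}$. The two errors have $L^2$ norms at most $4G/\sqrt{\alpha N_+}$ and $4G/\sqrt{\beta N_-}$. An error is zero if the whole class is used. Each is therefore at most $\epsilon/16$, and $\|\g^a_\cB-\g^a\|_{L^2}\le\epsilon/8$.

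It follows that $\g_\cB=\sum_a\mu_a\g^a_\cB\in\partial F_\cB^\w(\wb)$ satisfies $\|\g_\cB-\g\|_{L^2}\le\epsilon/8$. The vector $\g_\cB-\g$ is a subgradient at $\wb$ of the $3\rho$-strongly convex objective in Step 5. So $\|\w^+-\wb\|\le\|\g_\cB-\g\|/(3\rho)$. Adding the tolerance of Step 5 gives $\|\w_{t+1}-\wb\|_{L^2}\le\epsilon/(12\rho)$.

\emph{Descent of the envelope.} We have $\|\w_{t+1}-\wh\|^2\le\frac32\|\wb-\wh\|^2+3\|\w_{t+1}-\wb\|^2$. Therefore
\[
\E\Ft(\w_{t+1})\le F(\wh)+\rho\,\E\|\w_{t+1}-\wh\|^2
\le\Ft(\w)-\frac\rho4\|\w-\wh\|^2+\frac{\epsilon^2}{48\rho}.
\]
By~\eqref{eq:moreau}, the subtracted term equals $\|\nabla\Ft(\w)\|^2/(16\rho)$. Summing over $t$ yields $\E\|\nabla\Ft(\w_\tau)\|^2\le16\rho\Delta/T+\epsilon^2/3\le\epsilon^2$. The number of queries is $T(N_++N_-)$. \qed

\subsection{Proof of Theorem~\ref{thm:sgd}}
Consider one call of the sampler at a fixed $\w$, and put $N_0=\lceil J/\gamma\rceil$. It evaluates $\sum_l\pi_l2^lN_0=(J/2+1)N_0$ scores in expectation.

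Let $\mathbf e_i$ denote the coordinate vectors of $\R^{\cS}$, and let $\boldsymbol\mu_N=\E\sum_rp_r\mathbf e_{i_r}$ for a list of length $N$. This is a probability vector. The levels telescope, so the output $(i,W)$ satisfies $\E[W\mathbf e_i]=\boldsymbol\mu_{2^JN_0}$. The vector $\E\sum_rp^\circ_r\mathbf e_{i_r}$ is the uniform distribution on the tail. By Lemma~\ref{lem:samp}, it is within $\ell_1$ distance $2^{-J/2}$ of $\boldsymbol\mu_{2^JN_0}$.

For $l\ge1$, the vector $\p^\circ$ of the whole list is half the concatenation of the vectors $\p^\circ$ of its two halves. Lemma~\ref{lem:samp} thus gives $\E[\|\mathbf D\|_1^2\mid l]\le(1+\sqrt2)^2/(\gamma N)\le6/(J2^l)$. Hence
\[
\E W^2\le2+\sum_{l=1}^J2^{l+1}\frac6{J2^l}=14.
\]

Write~\eqref{eq:sgd} as $\w_{t+1}=\w_t-\eta\g_t$, and condition on $\w_t=\w$. The two calls are independent, so $\E\|\g_t\|^2\le14^2(2G)^2=784G^2$. The product of the two expected weight vectors is within $\ell_1$ distance $2\cdot2^{-J/2}$ of the uniform distribution on $I_+\times I_-$. By Lemma~\ref{lem:rank}(c),
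\[
\E\g_t=\g+\mathbf b,\qquad \g\in\partial F(\w),\qquad\|\mathbf b\|\le4G2^{-J/2}\le\epsilon/4.
\]

The rest follows~\cite{dd}. Weak convexity and~\eqref{eq:moreau} give $\ip{\g-\nabla\Ft(\w)}{\w-\wh}\ge-\rho\|\w-\wh\|^2$, that is, $\ip{\g}{\nabla\Ft(\w)}\ge\frac12\|\nabla\Ft(\w)\|^2$. Consequently,
\begin{align*}
\E\Ft(\w_{t+1})&\le F(\wh)+\rho\,\E\|\w-\eta\g_t-\wh\|^2
=\Ft(\w)-\eta\ip{\nabla\Ft(\w)}{\g+\mathbf b}+\rho\eta^2\E\|\g_t\|^2\\
&\le\Ft(\w)-\frac\eta4\|\nabla\Ft(\w)\|^2+\frac{\eta\epsilon^2}{16}+784\rho\eta^2G^2.
\end{align*}
Summing over $t$ gives $\E\|\nabla\Ft(\w_\tau)\|^2\le4\Delta/(\eta T)+\epsilon^2/4+3136\rho\eta G^2\le\epsilon^2$. \qed

\section{Proof of the Lower Bound}
In this section, $C$ denotes a universal constant that may change from line to line. Put $K=K_-$ and $m=\lfloor1/\beta\rfloor\ge2$, so that $n_-\ge Km$. Fix a chain length $T\ge1$ and an integer $1\le k\le K$.

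\subsection{The Construction}
{\bf Keys.} Write $K=K_1+\dots+K_k$ with $K_a\in\{\lfloor K/k\rfloor,\lceil K/k\rceil\}$, and let $\omega_a=K_a/K\ge1/(2k)$. Call $(a,e)\in[k]\times[m]$ a \emph{cell} of \emph{group} $a$. Assign disjoint sets of negative examples to the cells, with $K_a$ examples in each cell of group $a$. For $j$ in cell $(a,e)$, let $\bc_j=\mathbf e_{(a,e)}/\sqrt{\omega_a}\in\R^{km}$. For unassigned $j$, let $\bc_j=0$.

A \emph{key} is an element $\s\in[m]^k$. It defines a unit vector and a bit for each negative example:
\[
\y^\star(\s)=\sum_a\sqrt{\omega_a}\,\mathbf e_{(a,s_a)},\qquad\chi_j(\s)=\ip{\bc_j}{\y^\star(\s)}\in\{0,1\}.
\]
For $j$ in cell $(a,e)$, the bit $\chi_j(\s)$ says whether $s_a=e$. Exactly $K$ examples have $\chi_j(\s)=1$. Direct computation gives
\begin{equation}\label{eq:keys}
\frac1K\sum_j\chi_j(\s)\bc_j=\y^\star(\s),\qquad\sum_j\ip{\bc_j}{\y}^2=K\|\y\|^2,\qquad\|\bc_j\|\le\sqrt{2k}.
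\end{equation}
The instance has keys $\s^1,\dots,\s^T$, and we write $\y^\star_t=\y^\star(\s^t)$.

{\bf Scalar functions.} Fix three $C^\infty$ functions on $\R$:
\begin{itemize}
\item $\sigma$ is $0$ on $(-\infty,\frac12]$, is $1$ on $[3,\infty)$, and has $\sigma'>0$ in between;
\item $\psi$ is $0$ on $(-\infty,1]$ and $\pi/2$ on $[2,\infty)$;
\item $\theta$ is non-increasing, is $1$ on $(-\infty,\frac1{64}]$, and is $0$ on $[\frac1{32},\infty)$.
\end{itemize}

{\bf A potential.} The first ingredient pushes a link forward once it has started. Let $H=T^{1/4}$ and $\delta(s)=\sigma(s)e^{-s/H}$. For $\x\in\R^T$, put $\delta_t=\delta(x_t)$ and $\nu_t=[-x_t-\frac12]_+$, and define
\[
P(\x)=\sqrt{1+\|\boldsymbol\nu\|^2}-\frac2H\sum_t\int_0^{x_t}\delta(s)\,ds-H\sqrt{H^2+\|\boldsymbol\delta\|^2}+H^2.
\]

\begin{lemma}\label{lem:P}
$P$ is $C$-smooth and $CT^{1/4}$-Lipschitz, with $P(0)=1$ and $P\ge-3T$. For every $t$, $\partial_tP\le0$ and $x_t\partial_tP\ge-C$. There is a universal $c_0>0$ such that $\|\nabla P(\x)\|\ge c_0$ whenever some $x_t\in(-\infty,-1]\cup[1,2]$.
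\end{lemma}
\begin{proof}
Each integral lies in $[0,H]$, and $H\sqrt{H^2+\|\boldsymbol\delta\|^2}-H^2\le\|\boldsymbol\delta\|^2/2\le T/2$. This gives $P\ge-3T$. With $\mu=H/\sqrt{H^2+\|\boldsymbol\delta\|^2}\le1$,
\[
-\partial_tP=\frac{\nu_t}{\sqrt{1+\|\boldsymbol\nu\|^2}}+\frac{(2-\mu\delta_t)\delta_t}H+\mu\delta_t\sigma'(x_t)e^{-x_t/H}.
\]
All three terms are non-negative. As vectors in $\R^T$, their norms are at most $1$, $2\sqrt T/H$ and $CH$, which gives the Lipschitz bound. Multiplied by $x_t$, they are at most $0$, $2$ and $3\max\sigma'$.

For smoothness, the first vector is a $1$-Lipschitz function of $\x$. The derivatives $\delta'$ and $\delta''$ are bounded by $C$, since $H\ge1$. The map $\boldsymbol\delta\mapsto H\sqrt{H^2+\|\boldsymbol\delta\|^2}$ has Hessian of norm at most $1$ and partial derivatives $\mu\delta_t\in[0,1]$. By the chain rule, the remaining terms of $P$ have Hessian of norm at most $C$.

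If some $x_t\le-1$, the first vector has norm at least $1/\sqrt5$. If $\|\boldsymbol\delta\|\ge H$, the second has norm at least $1$. If $\|\boldsymbol\delta\|<H$ and $x_t\in[1,2]$, the third term is at least $2^{-1/2}e^{-4}\sigma(1)\min_{[1,2]}\sigma'$.
\end{proof}

{\bf Gates.} The second ingredient selects the current link and starts it when $\y$ is close to its key. For $t\in[T]$, let
\[
A_t(\x)=\sin^2\psi(x_{t-1})\prod_{r=t}^T\cos^2\psi(x_r),
\]
where the first factor is omitted for $t=1$. Define
\begin{equation}\label{eq:U}
U_j(\x,\y)=\sum_{t=1}^TA_t(\x)\Big[\chi_j(\s^t)-\theta\big(\|\y-\y^\star_t\|^2\big)(1+\tanh x_t)\Big].
\end{equation}

\begin{lemma}\label{lem:U}
There is a universal $C_1$ that bounds $|U_j|$, $\|\nabla U_j\|$, $\|\nabla^2U_j\|$ and $|x_t\,\partial_{x_t}U_j|$.
\end{lemma}
\begin{proof}
Consider the unit vector $\Xi(\x)=\bigotimes_t(\cos\psi(x_t),\sin\psi(x_t))$, with coordinates indexed by $\{0,1\}^T$. Then $A_t$ is the sum of the squared coordinates over the strings whose last $1$ is in position $t-1$ (the zero string if $t=1$). So $U_j=\ip{\Xi}{\Lambda\Xi}$ for a diagonal matrix $\Lambda(\x,\y)$, each entry of which is zero or one of the brackets in~\eqref{eq:U}. Every bracket has value, gradient and Hessian bounded by $C$.

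Let $O_t$ rotate the $t$-th tensor factor by $\pi/2$. The vectors $\Xi$, $O_t\Xi$ and $O_tO_r\Xi$ for $t<r$ are orthonormal. Take a unit direction with $\x$-part $\boldsymbol\xi$, and put $\lambda_t=\xi_t\psi'(x_t)$. The derivatives of $\Xi$ in this direction are
\[
\dot\Xi=\sum_t\lambda_tO_t\Xi,\qquad
\ddot\Xi=\sum_t\xi_t^2\psi''(x_t)O_t\Xi-\sum_t\lambda_t^2\,\Xi+2\sum_{t<r}\lambda_t\lambda_rO_tO_r\Xi.
\]
By orthonormality, both have norm at most $C$. The diagonal matrices $\Lambda,\dot\Lambda,\ddot\Lambda$ have operator norm at most $C$. The product rule now gives the first three bounds.

The last bound is immediate for $x_t\in[1,2]$. For other $x_t$, we have $|\partial_{x_t}U_j|\le\operatorname{sech}^2x_t$.
\end{proof}

{\bf The components.} Let $\varphi(\y)=\frac12\|\y\|^2$ for $\|\y\|\le2$, and $\varphi(\y)=2\|\y\|-2$ otherwise. This function is convex, $1$-smooth and $2$-Lipschitz. With $\kappa=(C_1+1)/c_0$, put
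\[
b_j(\x,\y)=\kappa P(\x)+U_j(\x,\y)+\varphi(\y)-\ip{\bc_j}{\y}.
\]
By Lemmas~\ref{lem:P} and~\ref{lem:U}, there is a universal $C_2\ge1$ such that
\begin{equation}\label{eq:radial}
\ip{\x}{\nabla_\x b_j(\x,\y)}\ge-C_2T.
\end{equation}

Finally, we hide the coordinates of $\x$ as in~\cite{cdhs}. Let $V=(\bv_1,\dots,\bv_T)\in\R^{d_0\times T}$ have orthonormal columns. Put $R=2^{10}C_2T$, $\zeta(\z)=\sqrt{1+\|\z\|^2/R^2}$ and $\Pi(\z)=\z/\zeta(\z)$, and define
\[
B_j(\z,\y)=b_j\big(V^\top\Pi(\z),\y\big)+R\,(\zeta(\z)-1).
\]
We have $\|\Pi\|<R$ and $\nabla(R\zeta)=\Pi/R$. The Jacobian $\Pi'=(I-\Pi\Pi^\top/R^2)/\zeta$ is $(C/R)$-Lipschitz. Its eigenvalues lie in $[\zeta^{-3},1]$, and $\Pi'\Pi=\zeta^{-3}\Pi$.

\begin{lemma}\label{lem:reg}
There is a universal $C_3\ge1$ such that every $B_j$ is $C_3$-smooth and $C_3(T^{1/4}+\sqrt k)$-Lipschitz, and $B_j(0,0)\le C_3T$. At every point, the $K$ largest values $B_j$ are at least $-C_3T$.
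\end{lemma}
\begin{proof}
The first three claims follow from Lemmas~\ref{lem:P} and~\ref{lem:U}, from~\eqref{eq:keys}, and from the chain rule, using $\|\nabla_\x b_j\|\le CT^{1/4}\le CR$. By~\eqref{eq:keys}, at most $K$ examples have $\ip{\bc_j}{\y}>\|\y\|$. Since $n_-\ge2K$, at least $K$ examples have $\varphi(\y)-\ip{\bc_j}{\y}\ge\varphi(\y)-\|\y\|\ge-\frac12$. The other terms of $B_j$ sum to at least $-3\kappa T-C_1$.
\end{proof}

\subsection{Subgradients Are Large Until the Last Link}
\begin{lemma}\label{lem:large}
Suppose that $\ip{\bv_T}{\Pi(\z)}\le2$ and that $\q$ maximizes $\sum_jq_jB_j(\z,\y)$ over $\cP_\beta$. Then $\|\sum_jq_j\nabla B_j(\z,\y)\|>1/32$.
\end{lemma}
\begin{proof}
Let $\x=V^\top\Pi(\z)$ and $(\g_x,\g_y)=\sum_jq_j\nabla b_j(\x,\y)$. The vector in the statement is $(\g_z,\g_y)$, where $\g_z=\Pi'V\g_x+\Pi/R$. Suppose its norm is at most $\epsilon_0=1/32$.

We first bound $\g_x$. Put $\varrho=\|\Pi\|/R$. By~\eqref{eq:radial},
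\[
\epsilon_0\varrho R\ge\ip{\g_z}{\Pi}=\zeta^{-3}\ip{\x}{\g_x}+\varrho^2R\ge(\varrho^2-\epsilon_0^2)R.
\]
Hence $\varrho\le2\epsilon_0$ and $\|\Pi'V\g_x\|\le3\epsilon_0$. Since $\zeta^{-3}=(1-\varrho^2)^{3/2}\ge3/4$, we get $\|\g_x\|\le1/8$.

If some $x_r\in(-\infty,-1]\cup[1,2]$, then $\|\g_x\|\ge\kappa c_0-C_1=1$, a contradiction. So every coordinate lies in $(-1,1)\cup(2,\infty)$. Let $t-1$ be the last index whose coordinate exceeds $2$, with $t=1$ if there is none. Since $x_T\le2$, we have $t\le T$ and $|x_t|<1$. In a neighborhood of $\x$, $A_t=1$ and all other $A_r$ vanish.

Write $\y^\star=\y^\star_t$. Up to a term independent of $j$, the value $B_j$ equals $\ip{\bc_j}{\y^\star-\y}$. Let $\bar\bc=\sum_jq_j\bc_j$. Comparing $\q$ with the feasible vector $(\chi_j(\s^t)/K)_j$ and using~\eqref{eq:keys} gives
\[
\ip{\bar\bc}{\y^\star-\y}\ge\ip{\y^\star}{\y^\star-\y}.
\]
Because $\theta'\le0$, we have $\g_y=\nabla\varphi(\y)-\bar\bc+\mu(\y-\y^\star)$ for some $\mu\ge0$. Also $\nabla\varphi(\y^\star)=\y^\star$. Therefore
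\[
\ip{\g_y}{\y-\y^\star}\ge\ip{\nabla\varphi(\y)-\nabla\varphi(\y^\star)}{\y-\y^\star}\ge\|\y-\y^\star\|\min\{1,\|\y-\y^\star\|\}.
\]
The last step holds because $\varphi$ is convex and equals $\frac12\|\cdot\|^2$ on the unit ball around $\y^\star$.

It follows that $\|\y-\y^\star\|\le\epsilon_0$, so $\theta(\|\y-\y^\star\|^2)=1$. The $t$-th coordinate of $\g_x$ is then $\kappa\partial_tP-\operatorname{sech}^2x_t\le-\operatorname{sech}^21<-0.4$. This contradicts $\|\g_x\|\le1/8$.
\end{proof}

\subsection{Reaching the Last Link Takes Many Queries}
We begin with a single key. A \emph{test} of the cell $(a,e)$ reveals whether $s_a=e$. A vector $\y$ is a \emph{hit} for $\s$ if $\|\y-\y^\star(\s)\|^2\le1/32$.

\begin{lemma}\label{lem:key}
Let $\s$ be uniform on $[m]^k$. In each of at most $q$ rounds, a player proposes a vector $\y$ and then makes at most one test. Both choices depend only on the outcomes of earlier tests. The probability that some proposal is a hit is at most $250q/(km)$.
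\end{lemma}
\begin{proof}
Call group $a$ \emph{exposed} once a test has found $s_a$, or once at least $m/4$ of its cells have been tested. Given the past, the entries $s_a$ of the unexposed groups are independent, and each is uniform on more than $3m/4$ values.

At most $4q/m$ groups are exposed by the number of their tests. A test in an unexposed group succeeds with probability at most $4/(3m)$. So the expected number of exposed groups is at most $16q/(3m)$. By Markov's inequality, this number reaches $k/8$ with probability at most $43q/(km)$.

From a proposal $\y$, guess $\hat s_a\in\arg\max_ey_{(a,e)}$, breaking ties by index. If $\hat s_a\ne s_a$, then group $a$ contributes at least
\[
y_{(a,\hat s_a)}^2+\big(\sqrt{\omega_a}-y_{(a,s_a)}\big)^2\ge\frac{\omega_a}2\ge\frac1{4k}
\]
to $\|\y-\y^\star(\s)\|^2$. A hit therefore has at most $k/8$ wrong guesses.

If fewer than $k/8$ groups are exposed, a hit needs at least $3k/4$ correct guesses in unexposed groups. Given the past, the number of such guesses has mean and variance at most $4k/(3m)\le2k/3$. By Chebyshev's inequality, the hit has probability at most $\frac{4k/(3m)}{(k/12)^2}=\frac{192}{km}$. A union bound over the rounds finishes the proof.
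\end{proof}

\begin{lemma}\label{lem:info}
Let $Q=\lfloor Tkm/8000\rfloor$ and $d_0=\lceil T+32R^2T(Q+1)\rceil$. Draw $V$ and the keys independently and uniformly. Suppose an algorithm makes at most $Q$ queries for values and gradients of the functions $B_j$. Then its output $(\z,\y)$ satisfies $|\ip{\bv_T}{\Pi(\z)}|<1/2$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
Fix the seed of the algorithm. We run it against a simulated oracle with stages $t=1,\dots,T$. Let $B_j^{t}$ be $B_j$ with $\bv_r$ replaced by $0$ for $r>t$, and with the terms of index greater than $t$ deleted from~\eqref{eq:U}. Let $B_j^{t-}$ be $B_j^t$ with $\bv_t$ also replaced by $0$, and with $\theta(\|\y-\y_t^\star\|^2)$ replaced by $0$.

In stage $t$, a query $(j,\z,\y)$ is answered from $B_j^{t-}$ unless $\y$ is a hit for $\s^t$. A hit is answered from $B_j^t$ and ends the stage. The simulation stops if stage $T$ ends. The function $B_j^t$ involves only $\bv_1,\dots,\bv_t$ and $\s^1,\dots,\s^t$. The function $B_j^{t-}$ does not involve $\bv_t$, and it involves $\s^t$ only through $\chi_j(\s^t)$.

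\emph{The simulation is likely to be faithful.} Call a query in stage $t$ \emph{typical} if $|\ip{\bv_r}{\Pi(\z)}|<1/2$ for all $r\ge t$. Near a typical query, $P$ and all $A_r$ are unchanged when $x_t,\dots,x_T$ are set to zero, and $A_r=0$ for $r>t$. The only other dependence on $x_t$ is multiplied by $\theta(\|\y-\y^\star_t\|^2)$, which vanishes near any $\y$ that is not a hit. So typical queries receive their true answers.

Regard the output as one more query. Fix a query number and a stage $t$. The event that this query is made in stage $t$, and the query itself on that event, are determined by the keys and $\bv_1,\dots,\bv_{t-1}$. Given these, each $\bv_r$ with $r\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d_0-T$. By Chebyshev's inequality, $|\ip{\bv_r}{\Pi(\z)}|\ge1/2$ has conditional probability at most $4R^2/(d_0-T)$. Now sum over $r$, over the disjoint events indexed by $t$, and over the query numbers. Some query is atypical with probability at most $4R^2T(Q+1)/(d_0-T)\le1/8$.

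\emph{The simulation is unlikely to finish.} Condition on $V$ and on all keys other than $\s^t$. This fixes the run up to the start of stage $t$. Continue the run by answering every query from $B_j^{t-}$. This continuation is a player in the sense of Lemma~\ref{lem:key}, and its queries agree with those of the simulation up to and including the first hit. Hence stage $t$ is completed using at most $2Q/T$ queries with probability at most $500Q/(Tkm)$.

If all $T$ stages end within $Q$ queries, then at least $T/2$ of them are this short. By Markov's inequality, that has probability at most $1000Q/(Tkm)\le1/8$.

Outside these two events, the real run equals the simulated run, and the output is typical in some stage $t\le T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}
Set $\bar\epsilon=128\epsilon$ and
\[
\lambda=\frac{C_3\bar\epsilon}L,\qquad T=\Big\lfloor\frac{L\Delta}{2C_3^2\bar\epsilon^2}\Big\rfloor,\qquad k=\min\Big\{K,\Big\lfloor\frac{G^2}{4C_3^2\bar\epsilon^2}\Big\rfloor\Big\}.
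\]
The hypothesis on $\epsilon$ implies $\epsilon^2\le cG^2$. So $T,k\ge1$ when $c$ is small. Since $m\ge1/(2\beta)$ and $K=\beta n_-$, the product $Tkm$ is within universal constant factors of $Q_-$. For small $c$, we therefore have $c\,Q_-\le Tkm/8000$. The dimension $d=d_0+km$ is polynomial in $Q_-$.

With an offset $M$ to be chosen below, define
\[
h_i(\w)=0\quad(i\in\cS_+),\qquad h_j(\w)=M+\lambda\bar\epsilon\,B_j(\w/\lambda)\quad(j\in\cS_-).
\]
Queries to positive examples reveal nothing, and a query to $h_j$ is equivalent to a query to $B_j$.

\emph{Assumption~\ref{ass} holds.} We use Lemma~\ref{lem:reg}. The scores are smooth with constant $C_3\bar\epsilon/\lambda=L$. We have $C_3\bar\epsilon\sqrt k\le G/2$. For small $c$, we also have $(C_3\bar\epsilon T^{1/4})^4\le C_3^2\bar\epsilon^2L\Delta/2\le(G/2)^4$. So the scores are $G$-Lipschitz. Put $M_0=\lambda\bar\epsilon C_3T\le\Delta/2$. Then $F(0)\le\ell(-M-M_0)$, and $F\ge\ell(-M+M_0)$ everywhere. Hence the gap is at most $\Delta$.

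\emph{Subgradients are large.} By Lemma~\ref{lem:rank}(c), each $\g\in\partial F(\w)$ is a convex combination of vectors
\[
\frac{\bar\epsilon}K\sum_{j\in I_-}\mu_j\nabla B_j(\w/\lambda),\qquad-\mu_j\in\partial\ell(-h_j(\w)),
\]
where $I_-$ indexes $K$ largest values of $B_j(\w/\lambda)$. On $I_-$ we have $h_j\ge M-M_0$. The slopes of $\ell$ tend to $-1$ at $-\infty$. So we can choose $M$, independently of $V$ and the keys, such that $|\mu_j-1|\,C_3(T^{1/4}+\sqrt k)\le1/64$ always holds.

Replacing every $\mu_j$ by $1$ then changes $\g$ by at most $\bar\epsilon/64$. The result is $\bar\epsilon$ times a vector covered by Lemma~\ref{lem:large}. Writing $\w/\lambda=(\z,\y)$ and $x_T(\w)=\ip{\bv_T}{\Pi(\z)}$, we obtain
\begin{equation}\label{eq:final}
x_T(\w)\le2\quad\Longrightarrow\quad\|\g\|>\bar\epsilon/64=2\epsilon\ \text{ for all }\g\in\partial F(\w).
\end{equation}

\emph{Conclusion.} By Lemma~\ref{lem:info} and averaging, there are $V$ and keys for which the output $\w$ satisfies $x_T(\w)<1/2$ with probability at least $3/4$. Suppose such an output had $\|\nabla\Ft(\w)\|\le2\epsilon$. By~\eqref{eq:moreau}, $\|\wh-\w\|\le\epsilon/(2L)\le\lambda$. The function $x_T$ is $(1/\lambda)$-Lipschitz, so $x_T(\wh)\le2$. But $\nabla\Ft(\w)\in\partial F(\wh)$, which contradicts~\eqref{eq:final}.

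For the bound in terms of $Q_+$, build the functions $B_i$ on $\cS_+$ with $\alpha$ in place of $\beta$. Set $h_i(\w)=-M-\lambda\bar\epsilon B_i(\w/\lambda)$ for $i\in\cS_+$ and $h_j=0$ for $j\in\cS_-$. The objective has the same form as before, and the same argument applies. \qed

\end{document}
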